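\documentclass[11pt]{article}

\title{\Large\bf A curvature term in Jensen's inequality\\ on positively curved geodesic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\curv}{\mathrm{curv}}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\maketitle

\begin{abstract}
Consider a Polish geodesic space $M$ of curvature at least $\kappa>0$ in the sense of Alexandrov, and a probability measure $\mu$ on $M$ with a barycenter $x^*$. We prove that every Lipschitz and geodesically convex function $f:M\to\R$ satisfies
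\[f(x^*)\le \int_M f\dd\mu-\frac{\kappa}{144}\,\|\nabla(-f)(x^*)\|\,s_\mu\,\V^\perp_\mu,\]
where $s_\mu$ and $\V^\perp_\mu$ measure the spread of $\mu$ along and across the gradient. When $M$ has finite dimension and $x^*$ is not a boundary point, we prove a second bound. In it, mass at a short enough distance $\ell$ from $x^*$ contributes through the transversal part of the gradient, raised to the power $\pi^2/(\kappa\ell^2)$. In this second setting, Jensen's inequality is therefore strict unless $x^*$ minimizes $f$ or $\mu$ is carried by two opposite geodesics. Examples on the sphere show that the order of the first correction and the exponent in the second are optimal.
\end{abstract}

\section{Introduction}

In Euclidean space, Jensen's inequality is an equality for every affine function, whatever the measure and however large the slope. Knowing the slope of a convex function at the mean therefore gives no lower bound on the Jensen gap. The purpose of this paper is to show that it does give one in positive curvature.

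We begin with the terminology. Let $(M,d)$ be a geodesic space and $\mu$ a Borel probability measure on $M$ with finite second moment. Set
\[\V_\mu(z):=\int_M d^2(z,x)\dd\mu(x),\qquad \V^*_\mu:=\inf_{z\in M}\V_\mu(z).\]
The minimizers of $\V_\mu$ are the barycenters of $\mu$. A function $f:M\to\R$ is (geodesically) $\alpha$-convex if $t\mapsto f(\gamma(t))-\alpha t^2/2$ is convex along each unit speed shortest path $\gamma$, and convex if this holds with $\alpha=0$.

Jensen's inequality for barycenters goes back to \citet{Ken90} and \citet{EM91} on manifolds. Under an upper curvature bound it was obtained by \citet{Stu03} and \citet{Yok16}, and in Wasserstein spaces by \citet{AC11} and \citet{KP17}. For Polish geodesic spaces with $\curv(M)\ge\kappa$ in the sense of Alexandrov, \citet{Par20} proved that
\begin{equation}
\label{eq:paris}
f(x^*)\le\int_M f\dd\mu-\frac\alpha2\V^*_\mu
\end{equation}
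at every barycenter $x^*$, for every integrable $\alpha$-convex function which is locally Lipschitz at $x^*$. His argument compares $f$ with its linearization, defined through the gradient $\nabla(-f)(x^*)$ in the tangent cone $T_{x^*}M$. Later, \citet{HLZ24} derived inequalities of this type from the existence of gradient flows.

The constant $\kappa$ appears in the hypotheses of \eqref{eq:paris} and not in its conclusion. We ask whether it should: \emph{does a positive lower curvature bound force a gap in Jensen's inequality, and of what size?}

Several facts from Riemannian geometry make this plausible. A complete manifold with a non-constant affine function splits off a line \citep{Inn82}. On hyperbolic space, a $C^3$ convex function whose Hessian vanishes at a point has zero gradient there \citep[Proposition 55]{CB23}. Positive curvature was used by \citet{GW76} to construct strictly convex functions. Finally, curvature is known to affect means at third order, as in the expansions of \citet{Pen19} and in the upper bounds of \citet{Arn95} on the size of the set of points satisfying Jensen's inequality. That set is studied in singular spaces by \citet{GMO26}. We are not aware, however, of a lower bound on the Jensen gap of an arbitrary convex function in terms of curvature and slope, even on the round sphere.

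Throughout, $\kappa>0$, and the notation $\curv(M)\ge\kappa$ includes the usual convention that $M$ has diameter at most $\pi/\sqrt\kappa$. This only excludes some one-dimensional spaces. Examples carrying many convex functions include small balls in positively curved manifolds, and the probability densities on $[0,1]$ with the Fisher--Rao distance.

Our first result involves two quantities attached to $\mu$, to a barycenter $x^*$ and to a unit vector $\xi\in T_{x^*}M$. The variance of $\mu$ across $\xi$ is
\[\V^\perp_\mu(\xi):=\int_M\big(d^2(x^*,x)-\la\log_{x^*}(x),\xi\ra^2\big)\dd\mu(x).\]
The spread of $\mu$ along $\xi$, denoted $s_\mu(\xi)$, is the supremum of all $s\ge0$ for which there is a Borel function $\varphi:M\to[0,1]$ such that
\begin{equation}
\label{eq:spread}
\int_M\la\log_{x^*}(x),v\ra\,\varphi(x)\dd\mu(x)=s\la\xi,v\ra\quad\mbox{for all }v\in T_{x^*}M.
\end{equation}
In words, $s\xi$ is the first moment of a part of $\mu$.

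\begin{thm}
\label{thm:cubic}
Let $(M,d)$ be a Polish geodesic space with $\curv(M)\ge\kappa>0$, and let $\mu$ be a Borel probability measure on $M$ with a barycenter $x^*$. Let $f:M\to\R$ be Lipschitz and $\alpha$-convex, with $\alpha\ge0$. Suppose that $x^*$ does not minimize $f$, so that $\nabla(-f)(x^*)$ is non-zero, and let $\xi$ be its direction. Then
\[f(x^*)\le\int_M f\dd\mu-\frac\alpha2\V^*_\mu-\frac{\kappa}{144}\,\|\nabla(-f)(x^*)\|\,s_\mu(\xi)\,\V^\perp_\mu(\xi).\]
\end{thm}

There is no restriction on the dimension of $M$, and no upper bound on its curvature. If $T_{x^*}M$ is a Euclidean space, the vectors $\int\varphi\log_{x^*}\dd\mu$ form a compact convex set with support function $v\mapsto\frac12\int|\la\log_{x^*},v\ra|\dd\mu$. Hence
\[s_\mu(\xi)\ge\frac12\min_{\|v\|=1}\int_M|\la\log_{x^*}(x),v\ra|\dd\mu(x).\]
For a measure which spreads at scale $\sigma$ in all directions, in a fixed dimension at least two, the correction is thus of order $\kappa\sigma^3$ times the slope.

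Theorem \ref{thm:cubic} gives no gain when the gradient points out of the span of the measure, as it typically does for a measure with two atoms. The next result shows that a gain persists away from the boundary, although of a quite different size.

\begin{thm}
\label{thm:power}
Let $(M,d)$ be a finite-dimensional complete geodesic space with $\curv(M)\ge\kappa>0$, and let $\mu$ be a Borel probability measure on $M$ with a barycenter $x^*$. Let $0<R\le\pi/(2\sqrt\kappa)$ and $r>0$ be such that the open ball $B(x^*,R+r)$ does not meet $\partial M$. Let $f:M\to\R$ be Borel, convex and $\Lambda$-Lipschitz on this ball, and suppose that $x^*$ does not minimize $f$. For $x\ne x^*$, set $\ell(x):=\min\{d(x^*,x),R\}$ and let $\theta(x)$ be the angle between $\log_{x^*}(x)$ and $\nabla(-f)(x^*)$. Then
\[f(x^*)\le\int_M f\dd\mu-\frac{\kappa\Lambda}{180}\int_{M\setminus\{x^*\}}\ell^2\min\{\ell,r\}\left(\frac{\|\nabla(-f)(x^*)\|\sin\theta}{\Lambda}\right)^{\frac{\pi^2}{\kappa\ell^2}}{\rm d}\mu.\]
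\end{thm}

This leaves very little room for equality in \eqref{eq:paris}.

\begin{cor}
\label{cor:equality}
Let $M$ be as in Theorem \ref{thm:power}, and let $x^*\notin\partial M$ be a barycenter of $\mu$. Let $f$ be Borel, locally Lipschitz at $x^*$ and $\alpha$-convex, with $\alpha\ge0$. If \eqref{eq:paris} is an equality, then either $x^*$ minimizes $f$, or $\mu$ is carried by two (possibly trivial) geodesics issuing from $x^*$, one in the direction of $\nabla(-f)(x^*)$ and one in the opposite direction.
\end{cor}

The order of the first correction and the exponent in the second are both attained on the unit sphere $\mathbb S^2$. We call cap a closed ball of $\mathbb S^2$ of radius less than $\pi/2$.

\begin{thm}
\label{thm:sharp}
\begin{enumerate}[label=\rm(\arabic*)]
\item On a cap of radius $\rho<\pi/4$, there are a Lipschitz convex function $f$ and a measure $\mu$ with barycenter $x^*$ such that, as $\rho\to0$,
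\[\int f\dd\mu-f(x^*)\sim\pi\,\|\nabla(-f)(x^*)\|\,s_\mu(\xi)\,\V^\perp_\mu(\xi)\sim\rho^3/2.\]
\item Let $0<\ell<\pi/2$ and $1<q<\pi^2/\ell^2$. There are a cap $M$, a Lipschitz convex function $f$ on $M$, and constants $r>0$, $\lambda\in(0,1)$ with the following property. For small $\e>0$, there is a measure $\mu_\e=\lambda\delta_{x_\e}+(1-\lambda)\delta_{y_\e}$ whose barycenter $x^*_\e$ is at distance $\ell$ from $x_\e$ and more than $\ell+r$ from $\partial M$, such that
\[0<b_\e:=\|\nabla(-f)(x^*_\e)\|\sin\theta(x_\e)\to0\quad\mbox{and}\quad\int f\dd\mu_\e-f(x^*_\e)=O(b_\e^{\,q}).\]
\end{enumerate}
\end{thm}

By (2), the exponent in Theorem \ref{thm:power} cannot be lowered at any length $\ell<\pi/(2\sqrt\kappa)$, even at the cost of a smaller constant. We have not optimized the constants $144$ and $180$.

Let us comment on the hypotheses. Theorem \ref{thm:cubic} fails for $\alpha<0$. Indeed, take $\mu$ as in Theorem \ref{thm:sharp}(1) and $f=\frac\alpha2d^2(o,\cdot)$. The gap in \eqref{eq:paris} is then at most $\frac{|\alpha|}2d^2(o,x^*)$, while the slope is $|\alpha|d(o,x^*)$, and we may let $o\to x^*$. Corollary \ref{cor:equality} fails at boundary points. To see this, intersect the hemisphere $\{x_4\ge0\}\subset\mathbb S^3$ with a small ball centered on the equator, and take $f=-x_4$ and $\mu$ uniform on the equatorial face. Finally, the second alternative in the corollary does occur: take for $f$ the distance to the center of a cap, and for $\mu$ a measure on a radius.

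The two bounds are proved by different methods. For Theorem \ref{thm:cubic}, we gradually transfer to $x^*$ a part of $\mu$ which lies downhill. Jensen's inequality at the moving barycenter limits how far the minimum of the variance functional can fall below its value at $x^*$, while positive curvature makes it fall further than in flat space. For Theorem \ref{thm:power}, we use a maximum principle in a lens around a geodesic. Its second variation step adapts the proof that the distance to the boundary is concave \citep{CG72,Per91,AB03}; see also \citet[Section 3.3]{Pet07}. The exponent has a heuristic explanation, which the proof does not use. Near a geodesic of the sphere, the Legendre transform of $f$ in the normal variable is approximately a supersolution of the heat equation along the geodesic, with time $-\kappa^{-1}\log(\mbox{slope})$, and $\pi^2/\ell^2$ is the first Dirichlet eigenvalue of the geodesic. The functions used for Theorem \ref{thm:sharp}(2) are modelled on those of \citet{Ken91}.

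Section \ref{sec:prelim} collects the geometric tools. The three theorems are proved in Sections \ref{sec:cubic}, \ref{sec:power} and \ref{sec:sharp}. Proofs of auxiliary lemmas are deferred to Appendix \ref{sec:appendix}.

\section{Preliminaries}
\label{sec:prelim}

Our statements are invariant under rescaling of the metric, so from now on $\kappa=1$ and $M$ is a Polish geodesic space with $\curv(M)\ge1$. Geodesics are shortest paths with constant speed. Our references are \citet{BGP92}, \citet{Pet07} and \citet{AKP19}.

\subsection{Comparison inequalities}

The tangent cone $T_pM$ is the Euclidean cone over the completion of the set of directions of geodesics issuing from $p$. We write $\dot\gamma\in T_pM$ for the initial velocity of such a geodesic, $\la u,v\ra=\|u\|\|v\|\cos\sphericalangle(u,v)$, and $\|u-v\|$ for the distance in the cone. For $\|u\|,\|v\|\le\pi$, define $D(u,v)\in[0,\pi]$ by the spherical law of cosines,
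\[\cos D(u,v)=\cos\|u\|\cos\|v\|+\sin\|u\|\sin\|v\|\cos\sphericalangle(u,v).\]
If $\gamma,\sigma:[0,1]\to M$ are geodesics issuing from $p$, the hinge comparison reads
\begin{equation}
\label{eq:hinge}
d(\gamma(1),\sigma(1))\le D(\dot\gamma,\dot\sigma)\le\|\dot\gamma-\dot\sigma\|.
\end{equation}
Angles are at least as large as comparison angles, and adjacent angles at an interior point of a geodesic add up to $\pi$. For each $z\in M$, the function $-d^2(z,\cdot)$ is $(-2)$-convex.

For a unit vector $\zeta$, Taylor's formula gives, as $\|v\|\to0$,
\begin{equation}
\label{eq:taylor}
D(\rho\zeta,v)=\rho-\la\zeta,v\ra+\frac{\cot\rho}{2}\big(\|v\|^2-\la\zeta,v\ra^2\big)+O(\|v\|^3),
\end{equation}
uniformly in $\zeta$ and for $\rho$ in compact subsets of $(0,\pi)$.

Since geodesics need not extend, we use the following replacement for the exponential map. It is proved in the appendix by means of radial curves.

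\begin{lem}
\label{lem:radial}
Let $e\in T_pM$ be the velocity of a unit speed geodesic, and let $0<s<\pi/2$. There is a point $z\in M$ such that, for every geodesic $\gamma:[0,1]\to M$ issuing from $p$, possibly constant, of length at most $\pi/2$,
\[d^2(z,\gamma(1))\le\|\dot\gamma\|^2+s^2-2s\la\dot\gamma,e\ra-\frac29s^2\big(\|\dot\gamma\|^2-\la\dot\gamma,e\ra^2\big).\]
\end{lem}

\subsection{Gradients and approximate barycenters}

For each $p\in M$, one can select geodesics $\gamma_x:[0,1]\to M$ from $p$ to $x$ in a Borel way, and $\log_p(x):=\dot\gamma_x$ is then such that $x\mapsto\la\log_p(x),v\ra$ is Borel for every $v\in T_pM$ \citep[Lemma 2.5 and Remark 2.6, following][]{Par20,Oht12}. We fix such a selection. The results hold for any choice.

Let $f$ be convex and $\Lambda$-Lipschitz near $p$. Its derivatives along geodesics extend to a positively homogeneous $\Lambda$-Lipschitz function $d_pf$ on $T_pM$. There is a unique vector $n=\nabla(-f)(p)$ such that $d_pf(v)\ge-\la n,v\ra$ for all $v$, and $d_pf(n)=-\|n\|^2$ \citep[Theorem 11.4.2]{AKP19}. In particular $\|n\|\le\Lambda$, and every geodesic $\gamma$ issuing from $p$ satisfies
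\begin{equation}
\label{eq:grad}
f(\gamma(t))\ge f(p)+t\,d_pf(\dot\gamma)\ge f(p)-t\la\nabla(-f)(p),\dot\gamma\ra.
\end{equation}
Thus the gradient vanishes only at minimizers of $f$.

Every $v\in T_pM$ has a polar vector, meaning some $v^*\in T_pM$ with
\begin{equation}
\label{eq:polar}
\|v^*\|\le\|v\|\quad\mbox{and}\quad\la u,v\ra+\la u,v^*\ra\ge0\ \mbox{ for all }u\in T_pM
\end{equation}
\citep[Section 11.5]{AKP19}. The next lemma is the argument of \citet{Par20} with an error term. We include a direct proof in the appendix.

\begin{lem}
\label{lem:approx}
Let $\nu$ be a Borel probability measure on $M$, and let $\delta\ge0$. Suppose that $\V_\nu(y)\ge\V_\nu(z)-2\delta d(y,z)$ for all $y\in M$. Then
\[\Big|\int_M\la\log_z(x),v\ra\dd\nu(x)\Big|\le\delta\|v\|\quad\mbox{for all }v\in T_zM,\]
and $f(z)\le\int f\dd\nu+\Lambda\delta$ for every convex $\Lambda$-Lipschitz function $f:M\to\R$.
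\end{lem}

Taking $\delta=0$, we recover the fact that, at a barycenter $x^*$ of $\mu$,
\begin{equation}
\label{eq:centered}
\int_M\la\log_{x^*}(x),v\ra\dd\mu(x)=0\quad\mbox{for all }v\in T_{x^*}M.
\end{equation}

\subsection{Convex functions away from the boundary}
\label{sub:interior}

Suppose now that $M$ has finite dimension. Then $M$ is compact, and its tangent cones are geodesic spaces of non-negative curvature. By the splitting theorem, if a unit vector $\zeta\in T_pM$ makes an angle $\pi$ with another vector, then $T_pM=\R\times T'$ for some cone $T'$, with $\zeta=(1,0)$.

Let $\Omega\subset M\setminus\partial M$ be open, and let $f$ be a convex function which is Lipschitz on $\Omega$. The function $\|\nabla(-f)\|$ is lower semicontinuous on $\Omega$ \citep[Corollary 1.3.5]{Pet07}. Moreover, at each $p\in\Omega$ there is a supporting vector, that is, some $g\in T_pM$ such that
\begin{equation}
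\label{eq:support}
d_pf(v)\ge\la g,v\ra\quad\mbox{for all }v\in T_pM
\end{equation}
\citep[Lemma 1.3.7]{Pet07}. The choice $v=\nabla(-f)(p)$ shows that $\|g\|\ge\|\nabla(-f)(p)\|$. We also need a consequence of the existence of quasigeodesics, proved in the appendix.

\begin{lem}
\label{lem:quasi}
Let $p\in\Omega$ and $v\in T_pM$, with $\|v\|<\pi/2$. Suppose that $\Omega$ contains the closed ball of center $p$ and radius $\|v\|$. Then this ball contains a point $z$ such that
\[f(z)\ge f(p)+d_pf(v)\quad\mbox{and}\quad d(z,\gamma(1))\le D(\dot\gamma,v)\]
for every geodesic $\gamma:[0,1]\to M$ issuing from $p$ of length less than $\pi/2$.
\end{lem}

\section{Proof of Theorem \ref{thm:cubic}}
\label{sec:cubic}

Since $\alpha\ge0$ and $M$ is bounded, the function $f-\frac\alpha2d^2(x^*,\cdot)$ is convex and Lipschitz. It has the same differential as $f$ at $x^*$. We may therefore assume that $\alpha=0$, and also that $f(x^*)=0$. Write
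\[G:=\int_Mf\dd\mu,\qquad\nabla(-f)(x^*)=\Gamma\xi\quad\mbox{with }\Gamma>0.\]
If $s_\mu(\xi)=0$, the result follows from Lemma \ref{lem:approx}. Otherwise, let $\varphi$ satisfy \eqref{eq:spread} with a constant $s_0>0$. We have to show that $G\ge\Gamma s_0\V^\perp_\mu(\xi)/144$.

\medskip
\noindent\textbf{Step 1: a path of measures.} To work within distance $\pi/2$ of $x^*$, set
\[\bar x:=\gamma_x(1/2),\qquad u_x:=\tfrac12\log_{x^*}(x),\qquad\chi:=\varphi/2,\qquad s:=s_0/4.\]
Then $u_x$ is the velocity of a geodesic $[0,1]\to M$ from $x^*$ to $\bar x$, and $\|u_x\|\le\pi/2$. Taking $v=\xi$ in \eqref{eq:spread} gives $s\le\pi/4$. By \eqref{eq:spread} and \eqref{eq:centered}, for all $v\in T_{x^*}M$,
\begin{equation}
\label{eq:moments}
\int\la u_x,v\ra\,\chi\dd\mu=s\la\xi,v\ra,\qquad\int\la u_x,v\ra\,(1-\chi)\dd\mu=-s\la\xi,v\ra.
\end{equation}
For $\e\in[0,1]$, define the probability measure
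\[\nu_\e:=\int_M\big[(1-\e\chi(x))\,\delta_{\bar x}+\e\chi(x)\,\delta_{x^*}\big]\dd\mu(x),\]
and put $\psi(\e):=\V^*_{\nu_\e}-\V_{\nu_\e}(x^*)$. We will estimate $\psi(1)$ from both sides.

The $(-2)$-convexity of $-d^2(z,\cdot)$ gives $d^2(z,\bar x)\ge\frac12d^2(z,x)-\frac14d^2(x^*,x)$. Hence $\V_{\nu_0}(z)\ge\V^*_\mu/4=\V_{\nu_0}(x^*)$ for all $z$, that is, $\psi(0)=0$. By convexity and \eqref{eq:grad}, we also have $-\Gamma\la\xi,u_x\ra\le f(\bar x)\le f(x)/2$. With \eqref{eq:moments}, this yields
\begin{equation}
\label{eq:mean}
\int f\dd\nu_\e=\int f(\bar x)\dd\mu-\e\int f(\bar x)\chi\dd\mu\le\frac G2+\e\Gamma s.
\end{equation}

\medskip
\noindent\textbf{Step 2: lower bound on $\psi(1)$.} For every $z\in M$,
\begin{equation}
\label{eq:affine}
\V_{\nu_\e}(z)-\V_{\nu_\e}(x^*)=\V_{\nu_0}(z)-\V_{\nu_0}(x^*)-\e h(z),
\end{equation}
where
\[h(z):=\int\big[d^2(z,\bar x)-d^2(x^*,\bar x)-d^2(z,x^*)\big]\chi\dd\mu.\]
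As $h$ is bounded, $\psi$ is Lipschitz. Using \eqref{eq:hinge}, \eqref{eq:moments} and \eqref{eq:grad} in turn, we find
\begin{equation}
\label{eq:h}
h(z)\le-2\int\la u_x,\log_{x^*}(z)\ra\chi\dd\mu=-2s\la\xi,\log_{x^*}(z)\ra\le\frac{2s}{\Gamma}f(z).
\end{equation}

Let $\e\in(0,1)$ be a point of differentiability of $\psi$. The variational principle of \citet{Eke74} provides a minimizing sequence $(z_j)$ for $\V_{\nu_\e}$ such that $\V_{\nu_\e}(y)\ge\V_{\nu_\e}(z_j)-d(y,z_j)/j$ for all $y\in M$. By Lemma \ref{lem:approx} and \eqref{eq:mean},
\[\limsup_j f(z_j)\le\frac G2+\e\Gamma s.\]
For $0<\tau<\e$, evaluating \eqref{eq:affine} at $z_j$ shows that $\psi(\e-\tau)\le\psi(\e)+\tau\liminf_jh(z_j)$. Letting $\tau\to0$ and using \eqref{eq:h}, we obtain
\[-\psi'(\e)\le\liminf_jh(z_j)\le\frac{sG}{\Gamma}+2\e s^2.\]
Integration over $(0,1)$ gives
\begin{equation}
\label{eq:lower}
\psi(1)\ge-s^2-\frac{sG}{\Gamma}.
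\end{equation}

\medskip
\noindent\textbf{Step 3: upper bound on $\psi(1)$.} Let $\xi^*$ be polar to $\xi$. By \eqref{eq:polar} and \eqref{eq:moments},
\[0\le\int\big(\la u_x,\xi\ra+\la u_x,\xi^*\ra\big)(1-\chi)\dd\mu=-s\big(1+\la\xi,\xi^*\ra\big)\le0.\]
Consequently $\la\xi,\xi^*\ra=-1$, the vector $\xi^*$ has norm one, and $\la u_x,\xi^*\ra=-\la u_x,\xi\ra$ for $\mu$-almost every $x$.

Let $e$ be the velocity of a unit speed geodesic issuing from $x^*$, and let $z$ be the point given by Lemma \ref{lem:radial}. The constant geodesic gives $d(z,x^*)\le s$, so that
\begin{align*}
\psi(1)&\le\V_{\nu_1}(z)-\V_{\nu_1}(x^*)\\
&\le s^2-2s\int\la u_x,e\ra(1-\chi)\dd\mu-\frac29s^2\int\big(\|u_x\|^2-\la u_x,e\ra^2\big)(1-\chi)\dd\mu.
\end{align*}
Such velocities are dense among unit vectors, and we let $e\to\xi^*$. The first integral tends to $s$ by \eqref{eq:moments}. Since $1-\chi\ge1/2$, the limit of the second is at least $\V^\perp_\mu(\xi)/8$. Therefore
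\[\psi(1)\le-s^2-\frac{s^2}{36}\V^\perp_\mu(\xi).\]
Comparing with \eqref{eq:lower}, we conclude that $G\ge\Gamma s\V^\perp_\mu(\xi)/36=\Gamma s_0\V^\perp_\mu(\xi)/144$.\qed

\section{Proof of Theorem \ref{thm:power}}
\label{sec:power}

In this section $M$ has finite dimension. The theorem will follow from a strengthening of \eqref{eq:grad} along a single geodesic.

\begin{prop}
\label{prop:geodesic}
Let $0<r\le\ell\le\pi/2$, and let $\gamma:[0,\ell]\to M$ be a unit speed geodesic issuing from $p$, whose open $r$-neighborhood $\Omega$ does not meet $\partial M$. Let $f$ be convex, and $1$-Lipschitz on $\Omega$. Set
\[n:=\nabla(-f)(p),\qquad b:=\sqrt{\|n\|^2-\la n,\dot\gamma\ra^2},\qquad q:=\pi^2/\ell^2.\]
Then
\[B:=f(\gamma(\ell))-f(p)+\ell\la n,\dot\gamma\ra\ge\frac{r}{18q}\,b^q.\]
\end{prop}

\subsection{A barrier around the geodesic}

In the setting of the proposition, we have $q\ge4$. Define
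\[\omega:=\sqrt q=\frac\pi\ell,\qquad m:=\frac{r}{2\pi q},\qquad a:=\frac{f(\gamma(\ell))-f(p)}{\ell},\]
so that $|a|\le1$ and $m\le1/(2q\omega)$. The profile of the barrier is given by the next lemma, proved in the appendix.

\begin{lem}
\label{lem:profile}
Let $q\ge4$, $\omega=\sqrt q$, $|a|\le1$ and $0<m\le1/(2q\omega)$. There are $w_1\in(0,3mq]$ and a continuous function $F$ on $[0,w_1]$, smooth on $(0,w_1]$, such that the following holds with $\Phi(w):=wF'(w)-F(w)$.
\begin{enumerate}[label=\rm(\roman*)]
\item $F(0)=0$ and $F(w_1)\ge w_1$.
\item On $(0,w_1]$, we have $F'>0$, $\Phi>0$ and $w\,(F'^2-a^2-2\omega\Phi)=qF'\Phi$.
\item Each $\eta\in(|a|,1]$ equals $F'(w)$ for some $w\in(0,w_1]$, and then
\[\eta^2-a^2\le\frac{q+1}{q-2}\left(\frac{\Phi(w)}{m}\right)^{2/q}.\]
\end{enumerate}
\end{lem}

Note that $w_1<r/2\le\pi/4$. For $t\in[0,\ell]$, let $A(t):=f(p)+at$ and $S(t):=\sin(\omega t)$. For $0\le\rho\le w_1S(t)$, let
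\[W(t,\rho):=A(t)+S(t)\,F\!\left(\frac{\rho}{S(t)}\right),\]
with $W=A$ when $t\in\{0,\ell\}$. The function $W$ is continuous, and increasing in $\rho$.

\begin{lem}
\label{lem:max}
If $d(z,\gamma(t))\le w_1S(t)$, then $f(z)\le W(t,d(z,\gamma(t)))$.
\end{lem}

\begin{proof}
The pairs $(z,t)$ in question form a compact set, on which
\[E(z,t):=f(z)-W(t,d(z,\gamma(t)))\]
is continuous. Suppose that $E$ has a positive maximum, attained at $(y,t_0)$, and put $\rho:=d(y,\gamma(t_0))$. Convexity gives $f\circ\gamma\le A$, hence $f(y)\le A(t_0)+\rho$. By Lemma \ref{lem:profile}(i), this rules out both $\rho=0$ and $\rho=w_1S(t_0)$. Thus $0<t_0<\ell$, the pair $(y,t_0)$ is a local maximum of $E$ in $M\times(0,\ell)$, and $W$ is smooth near $(t_0,\rho)$.

Set $w:=\rho/S(t_0)$ and $\eta:=F'(w)$. When no argument is shown, $S,S'$ are evaluated at $t_0$, and $F,\Phi$ at $w$. At $(t_0,\rho)$ we have
\[\partial_\rho W=\eta,\qquad\partial_tW=a-S'\Phi.\]
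Fix a geodesic between $y$ and $\gamma(t_0)$. Let $\zeta$ be its direction at $y$, and let $\vartheta$ be its angle at $\gamma(t_0)$ with the forward direction of $\gamma$.

\medskip
\noindent\textbf{Step 1: first variation in $z$.} Along a geodesic issuing from $y$ with velocity $v$, the distance to $\gamma(t_0)$ at time $\tau$ is at most $\rho-\tau\la\zeta,v\ra+O(\tau^2)$. By maximality and density, $d_yf(v)\le-\eta\la\zeta,v\ra$ for all $v\in T_yM$. If $g$ is a supporting vector at $y$, then
\[\la g,v\ra\le d_yf(v)\le-\eta\la\zeta,v\ra.\]
The choice $v=g$ gives $\|g\|\le\eta$, and $v=\zeta$ gives $\la g,\zeta\ra\le-\eta$. So $g$ has norm $\eta$ and is opposite to $\zeta$. It follows that $T_yM=\R\times T'$, with $\zeta=(1,0)$ and $g=(-\eta,0)$, and that
\begin{equation}
\label{eq:linear}
d_yf(v)=-\eta\la\zeta,v\ra\quad\mbox{for all }v\in T_yM.
\end{equation}
In particular $\eta\le1$.

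\medskip
\noindent\textbf{Step 2: first variation in $t$.} Let $\rho_\delta:=d(y,\gamma(t_0+\delta))$. By \eqref{eq:hinge} and \eqref{eq:taylor}, for small $\delta$ of either sign,
\begin{equation}
\label{eq:rho}
\rho_\delta\le\rho-\delta\cos\vartheta+\frac{\delta^2}{2}\sin^2\vartheta\cot\rho+O(|\delta|^3).
\end{equation}
Since $|\rho_\delta-\rho|\le|\delta|$, maximality gives $\delta\,\partial_tW+\eta(\rho_\delta-\rho)\ge-O(\delta^2)$. These two inequalities imply
\begin{equation}
\label{eq:first}
\eta\cos\vartheta=\partial_tW=a-S'\Phi\quad\mbox{and}\quad\rho_\delta=\rho-\delta\cos\vartheta+O(\delta^2).
\end{equation}
The numbers $a$ and $\eta\cos\vartheta$ lie in $[-1,1]$ and differ by at most $\omega\Phi$, so $\eta^2\cos^2\vartheta\le a^2+2\omega\Phi$. Lemma \ref{lem:profile}(ii) then gives
\begin{equation}
\label{eq:transversal}
w\eta\sin^2\vartheta\ge q\Phi>0.
\end{equation}

\medskip
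\noindent\textbf{Step 3: the angle at $y$.} From now on $\delta\downarrow0$. Choose a geodesic from $y$ to $\gamma(t_0+\delta)$, let $\zeta_\delta$ be its direction, and put $\beta_\delta:=\sphericalangle(\zeta,\zeta_\delta)$. Angle comparison and \eqref{eq:first} yield
\[1-\cos\beta_\delta\ge\frac{\cos(\rho_\delta-\rho)-\cos\delta}{\sin\rho\,\sin\rho_\delta}=\frac{\delta^2\sin^2\vartheta}{2\sin^2\rho}+O(\delta^3).\]
For an upper bound, let $y_\delta$ be the point of this geodesic at distance $\delta$ from $y$. By \eqref{eq:grad} and \eqref{eq:linear}, $f(y_\delta)\ge f(y)-\eta\delta\cos\beta_\delta$. By \eqref{eq:first},
\[W(t_0+\delta,\rho_\delta-\delta)=W(t_0,\rho)-\eta\delta+O(\delta^2).\]
The inequality $E(y_\delta,t_0+\delta)\le E(y,t_0)$ thus forces $1-\cos\beta_\delta=O(\delta)$. In summary,
\begin{equation}
\label{eq:beta}
\beta_\delta\to0\quad\mbox{and}\quad\beta_\delta\ge\frac{\sin\vartheta}{\sin\rho}\,\delta-o(\delta).
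\end{equation}

\medskip
\noindent\textbf{Step 4: second variation.} In $\R\times T'$, write $\zeta_\delta=(\cos\beta_\delta,(\sin\beta_\delta)e_\delta)$, with $e_\delta$ a unit vector of $T'$. Define
\[c_1:=\cos\vartheta+wS',\qquad c_2:=\frac{\sin\vartheta}{\cos\rho}>0,\qquad v_\delta:=(-c_1\delta,\,c_2\delta e_\delta).\]
Then $\la\zeta_\delta,v_\delta\ra=-c_1\delta+\delta\beta_\delta(c_2+O(\beta_\delta))$, and \eqref{eq:beta} implies
\[\la\zeta_\delta,v_\delta\ra\ge-c_1\delta+\frac{c_2\sin\vartheta}{\sin\rho}\delta^2-o(\delta^2),\qquad\|v_\delta\|^2-\la\zeta_\delta,v_\delta\ra^2=c_2^2\delta^2+o(\delta^2).\]
Let $z_\delta$ be the point associated with $v_\delta$ by Lemma \ref{lem:quasi}. By \eqref{eq:linear},
\begin{equation}
\label{eq:fz}
f(z_\delta)\ge f(y)+\eta c_1\delta.
\end{equation}
The distance $d_\delta:=d(z_\delta,\gamma(t_0+\delta))$ is at most $D(\rho_\delta\zeta_\delta,v_\delta)$. Using \eqref{eq:taylor}, \eqref{eq:rho} and finally $S''=-qS$, we get
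\begin{align*}
d_\delta&\le\rho+\delta wS'+\delta^2\left[\frac{\cot\rho}{2}(\sin^2\vartheta+c_2^2)-\frac{c_2\sin\vartheta}{\sin\rho}\right]+o(\delta^2)\\
&=\rho+\delta wS'-\frac{\delta^2}{2}\sin^2\vartheta\tan\rho+o(\delta^2)\\
&=wS(t_0+\delta)+\frac{\delta^2}{2}\big(q\rho-\sin^2\vartheta\tan\rho\big)+o(\delta^2).
\end{align*}
Now $W(t,wS(t))=A(t)+S(t)F(w)$ for all $t$. Moreover $a+S'F=\eta c_1$ by \eqref{eq:first}, and $\eta\rho-SF=S\Phi$. Hence
\begin{align*}
W(t_0+\delta,d_\delta)&\le A(t_0+\delta)+S(t_0+\delta)F+\frac{\eta\delta^2}{2}\big(q\rho-\sin^2\vartheta\tan\rho\big)+o(\delta^2)\\
&=W(t_0,\rho)+\eta c_1\delta+\frac{\delta^2}{2}\big(qS\Phi-\eta\sin^2\vartheta\tan\rho\big)+o(\delta^2).
\end{align*}
The coefficient of $\delta^2$ is negative, by \eqref{eq:transversal} and because $\tan\rho>\rho=wS$. In view of \eqref{eq:fz}, we obtain $E(z_\delta,t_0+\delta)>E(y,t_0)$ for small $\delta$, a contradiction.
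\end{proof}

\subsection{From the barrier to the Jensen gap}

\begin{proof}[Proof of Proposition \ref{prop:geodesic}]
Fix $w\in(0,w_1]$ and $t\in(0,\ell)$, and let $g$ be a supporting vector at $\gamma(t)$. There is a point $z$ such that
\[d(z,\gamma(t))\le wS(t)\quad\mbox{and}\quad f(z)\ge f(\gamma(t))+wS(t)\|g\|.\]
This is clear if $g$ is zero, and otherwise follows from Lemma \ref{lem:quasi} with $v=wS(t)g/\|g\|$. Lemma \ref{lem:max} gives $f(z)\le A(t)+S(t)F(w)$. By \eqref{eq:grad}, we also have $A(t)-f(\gamma(t))\le tB/\ell$. Therefore
\[w\|\nabla(-f)(\gamma(t))\|-F(w)\le w\|g\|-F(w)\le\frac{tB}{\ell\sin(\omega t)}.\]
Let $t\to0$. By lower semicontinuity, $w\|n\|-F(w)\le B/\pi$ for every $w\in(0,w_1]$.

Set $X:=B/(\pi m)$, which is non-negative by \eqref{eq:grad}. If $\|n\|>|a|$, choose $w$ with $F'(w)=\|n\|$. Then $\Phi(w)\le mX$, and Lemma \ref{lem:profile}(iii) gives
\[\|n\|^2-a^2\le\frac{q+1}{q-2}X^{2/q}.\]
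This bound is trivially true if $\|n\|\le|a|$. Next, $a$ and $-\la n,\dot\gamma\ra$ lie in $[-1,1]$ and differ by $B/\ell$, so that
\[a^2-\la n,\dot\gamma\ra^2\le\frac{2B}{\ell}=2\omega mX\le\frac Xq.\]
If $X\le1$, adding these estimates gives $b^2\le\frac{q+2}{q-2}X^{2/q}$. The quantity
\[\Big(\frac{q+2}{q-2}\Big)^{q/2}=\exp\big(q\operatorname{artanh}(2/q)\big)\]
decreases with $q$ and equals $9$ at $q=4$. Hence $b^q\le9X$. The same holds if $X>1$, since $b\le1$. We conclude that $B\ge\pi mb^q/9=rb^q/(18q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Dividing $f$ by $\Lambda$, we may assume that $\Lambda=1$. Put $n:=\nabla(-f)(x^*)$. Given $x\ne x^*$, let $\gamma$ be the unit speed parametrization of $\gamma_x$. The function
\[t\mapsto f(\gamma(t))-f(x^*)+t\la n,\dot\gamma\ra\]
is convex, non-negative and vanishes at $0$, so it is non-decreasing. Apply Proposition \ref{prop:geodesic} to the initial segment of $\gamma$ of length $\ell=\ell(x)$, with $\min\{\ell,r\}$ in place of $r$. Since $18\pi^2<180$, we get
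\[f(x)-f(x^*)+\la n,\log_{x^*}(x)\ra\ge\frac{\ell^2\min\{\ell,r\}}{180}\big(\|n\|\sin\theta(x)\big)^{\pi^2/\ell^2}.\]
The left-hand side vanishes at $x=x^*$. As $f$ is bounded below by \eqref{eq:grad}, we can integrate against $\mu$, and the term involving $\log_{x^*}$ disappears by \eqref{eq:centered}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equality}]
Suppose that $x^*$ does not minimize $f$. The convex function $f-\frac\alpha2d^2(x^*,\cdot)$ has the same differential as $f$ at $x^*$, so it is not minimal there either. Apply Theorem \ref{thm:power} to it, with $R$ and $r$ small. Equality in \eqref{eq:paris} forces $\theta(x)\in\{0,\pi\}$ for $\mu$-almost every $x\ne x^*$. By the splitting recalled in Section \ref{sub:interior}, a direction has at most one opposite. By \eqref{eq:hinge}, geodesics issuing from $x^*$ in a given direction are nested, so the closure of their union is a geodesic.
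\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\label{sec:sharp}

We view $\mathbb S^2$ in $\R^3$. The restriction of a linear function satisfies $f''=-f$ along unit speed geodesics.

\begin{proof}[Proof of \rm(1)]
Let $x^*$ be the center of the cap and $\mu$ the uniform measure on its boundary circle. Since $\rho<\pi/4$, the function $\V_\mu$ is strictly convex on the cap, and by symmetry its minimizer is $x^*$. Fix a unit vector $e\perp x^*$ and set
\[f(x):=\la x,e\ra\cos\rho-\la x,x^*\ra\sin\rho.\]
This function is non-positive on the cap, hence convex there. Direct computation gives
\[\int f\dd\mu-f(x^*)=(1-\cos\rho)\sin\rho,\qquad\|\nabla(-f)(x^*)\|=\cos\rho,\]
and $\V^\perp_\mu(\xi)=\rho^2/2$. Finally $s_\mu(\xi)=\rho/\pi$, the best $\varphi$ being the indicator function of a half circle.
\end{proof}

For the second part we use the following family of convex functions. The lemma is proved in the appendix.

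\begin{lem}
\label{lem:kendall}
Let $q>1$, $\bar q:=q/(q-1)$ and $o\in\mathbb S^2$. Let $Y:\R^3\to[0,\infty)$ be convex and positively homogeneous. Then
\[x\mapsto\frac{Y(x)^{\bar q}}{\cos^{\bar q-1}\big(\sqrt q\,d(o,x)\big)}\]
is convex and locally Lipschitz on the open ball $B(o,\pi/(2\sqrt q))$ of $\mathbb S^2$.
\end{lem}

\begin{proof}[Proof of \rm(2)]
Consider the unit speed great circles
\[\gamma_\e(t):=(\cos t\cos\e,\ \sin t,\ \cos t\sin\e),\]
and the points $o:=\gamma_0(0)$ and $o':=\gamma_0(-\ell/2)$. Since $q<\pi^2/\ell^2$, we can choose
\[\ell/2<R_0<R_1<R_2<\min\{\ell,\pi/(2\sqrt q)\}.\]
Let $r>0$ satisfy $\ell+2r<\pi/2$, and let $M$ be the cap of center $o'$ and radius $\ell+2r$.

Let $h$ be the function of Lemma \ref{lem:kendall} associated with $q$, $o$ and $Y(x)=|x_3|$. To extend it to $M$, apply the lemma again, with center $o'$, with $Y(x)=(\|x\|\cos R_1-\la x,o\ra)_+$, and with an exponent so close to $1$ that the ball in the lemma contains $M$. This gives a Lipschitz convex function $H\ge0$ on $M$, which vanishes exactly where $d(o,\cdot)\le R_1$. Choose $K>0$ such that $KH>h$ on $M\cap\{d(o,\cdot)=R_2\}$. Set $f:=\max\{h,KH\}$ on $M\cap B(o,R_2)$, and $f:=KH$ on the rest of $M$. Then $f$ is locally convex and locally Lipschitz, hence convex and Lipschitz. It coincides with $h$ on $M\cap B(o,R_1)$.

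Now let
\[x_\e:=\gamma_\e(\ell/2),\qquad x^*_\e:=\gamma_\e(-\ell/2),\qquad y_\e:=\gamma_\e(-R_0),\]
and define $\lambda$ by $\lambda\ell=(1-\lambda)(R_0-\ell/2)$. For small $\e>0$, these three points lie in $M\cap B(o,R_1)$. The point $x^*_\e$ is the barycenter of $\mu_\e$, and its distance to $\partial M$ exceeds $\ell+r$. As $x_3=O(\e)$ on $\gamma_\e$,
\[\int f\dd\mu_\e-f(x^*_\e)=O(\e^{\bar q}).\]
The function $f$ is smooth near $x^*_\e$, and $b_\e$ is the absolute value of its derivative along the unit normal $(-\sin\e,0,\cos\e)$ to $\gamma_\e$. Thus
\[b_\e=\bar q\left(\frac{\cos(\ell/2)\sin\e}{\cos(\sqrt q\,d(o,x^*_\e))}\right)^{\bar q-1}\cos\e+O(\e^{\bar q})\sim c\,\e^{\bar q-1}\]
for some $c>0$. The claim follows because $q(\bar q-1)=\bar q$.
\end{proof}

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection*{Proof of Lemma \ref{lem:radial}}

We first find $z$ such that $d(z,\gamma(1))\le D(\dot\gamma,se)$ for all the geodesics $\gamma$ in the statement. This is the radial comparison of \citet{PP94}, whose short proof we recall in the form needed.

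Take $t_0\in(0,s)$ such that the geodesic with velocity $e$ is defined on $[0,t_0]$. By \citet[Section 14.5]{AKP19}, which makes no assumption on the dimension, its point at time $t_0$ is the origin of a radial curve. This is a locally Lipschitz curve $\sigma:[t_0,\pi/2)\to M$ with right derivative
\[\sigma^+(t)=\frac{\tan\rho(t)}{\tan t}\,\nabla d(p,\cdot)(\sigma(t)),\quad\mbox{where}\quad0<\rho(t):=d(p,\sigma(t))\le t.\]
Set $z:=\sigma(s)$. The case of a constant $\gamma$ is covered by $\rho(s)\le s$. Otherwise, put $x:=\gamma(1)$, $L:=d(p,x)$ and $k(t):=\cos d(x,\sigma(t))$. If $\sigma(t)\ne x$, let $\zeta$ be the direction of a geodesic from $\sigma(t)$ to $x$. The definition of the gradient and triangle comparison give
\[\big\la\nabla d(p,\cdot)(\sigma(t)),\zeta\big\ra\ge d_{\sigma(t)}[d(p,\cdot)](\zeta)\ge\frac{k\cos\rho-\cos L}{\sin\rho\,\sin d(x,\sigma(t))}.\]
The right derivative of $d(x,\sigma(\cdot))$ is at most $-\la\sigma^+,\zeta\ra$. Since $\cos L\ge0$ and $\rho\le t$, the right derivative of $k$ therefore satisfies
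\[k^+\ge\frac{k-\cos L/\cos\rho}{\tan t}\ge\frac{k-\cos L/\cos t}{\tan t}.\]
This remains true when $\sigma(t)=x$, as the first two terms then vanish. It follows that $(k(t)-\cos t\cos L)/\sin t$ is non-decreasing. Its value at $t_0$ is at least $\sin L\cos\sphericalangle(\dot\gamma,e)$, by \eqref{eq:hinge}. Evaluating at $t=s$ gives $d(z,x)\le D(\dot\gamma,se)$.

It remains to prove that, for $\|u\|,\|v\|\le\pi/2$,
\[D^2(u,v)\le\|u-v\|^2-\frac29J^2,\quad\mbox{where}\quad J^2:=\|u\|^2\|v\|^2-\la u,v\ra^2.\]
We may assume that $J\ne0$, and regard $u,v$ as vectors in a tangent plane of $\mathbb S^2$. Let $(\varrho,\phi)$ be the polar coordinates of $(1-\tau)u+\tau v$, for $\tau\in[0,1]$. Then $\varrho\le\pi/2$ and $\varrho^4\phi'^2=J^2$. The image of this segment under the exponential map has squared speed
\[\varrho'^2+\phi'^2\sin^2\varrho=\|u-v\|^2-\frac{\varrho^2-\sin^2\varrho}{\varrho^4}J^2.\]
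Because $\sin^2\varrho\le\varrho^2-\varrho^4/3+2\varrho^6/45$, the last fraction is at least $1/3-\pi^2/90\ge2/9$. The length of the image is at least $D(u,v)$, which finishes the proof.\qed

\subsection*{Proof of Lemma \ref{lem:approx}}

Let $\sigma$ be a geodesic issuing from $z$, with velocity $v$. By the hypothesis and \eqref{eq:hinge},
\[-2\delta t\|v\|\le\V_\nu(\sigma(t))-\V_\nu(z)\le t^2\|v\|^2-2t\int\la\log_z(x),v\ra\dd\nu(x).\]
Dividing by $t$ and letting $t\to0$ gives $\int\la\log_z(x),v\ra\dd\nu\le\delta\|v\|$. This extends to all $v\in T_zM$ by density. Applying it to a polar vector $v^*$, we get
\[\int\la\log_z(x),v\ra\dd\nu\ge-\int\la\log_z(x),v^*\ra\dd\nu\ge-\delta\|v\|.\]
For the last assertion, integrate the inequality $f(z)\le f(x)+\la\nabla(-f)(z),\log_z(x)\ra$ given by \eqref{eq:grad}, and use $\|\nabla(-f)(z)\|\le\Lambda$.\qed

\subsection*{Proof of Lemma \ref{lem:quasi}}

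We may assume that $v$ is non-zero. In a finite-dimensional Alexandrov space, every direction is the initial direction of a quasigeodesic; see \citet{PP94} and \citet[Section 5.1 and Appendix A]{Pet07}. This is a unit speed curve along which every locally Lipschitz $\lambda$-concave function, defined on an open set disjoint from the boundary, is $\lambda$-concave. Let $\sigma$ be a quasigeodesic with $\sigma(0)=p$ and $\sigma^+(0)=v/\|v\|$, and set $z:=\sigma(\|v\|)$. On $[0,\|v\|]$, the curve stays in the ball of the statement. There $f\circ\sigma$ is convex, with initial derivative $d_pf(v)/\|v\|$, which gives the first inequality.

Let $x:=\gamma(1)$. The function $\cos d(x,\cdot)$ satisfies $k''+k\ge0$ along unit speed geodesics, hence also along $\sigma$. For $k:=\cos d(x,\sigma(\cdot))$, we deduce that $k(t)\ge k(0)\cos t+k^+(0)\sin t$ on $[0,\|v\|]$. By the first variation inequality, $k^+(0)\ge\sin\|\dot\gamma\|\cos\sphericalangle(\dot\gamma,v)$. Taking $t=\|v\|$ gives the second inequality.\qed

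\subsection*{Proof of Lemma \ref{lem:profile}}

Set $C:=(q+1)/(q-2)>1$ and $c:=4\omega m/(q-2)$, so that $qc\le1$. For $\lambda\in[0,1]$, define
\[\eta(\lambda):=\sqrt{a^2+C\lambda^2-c\lambda^q},\qquad\phi(\lambda):=m\lambda^q,\qquad w(\lambda):=\frac{2mq\,\eta(\lambda)\lambda^{q-2}}{2C-qc\lambda^{q-2}}.\]
The last denominator is at least $C$. On $(0,1]$, the functions $\eta$ and $w$ are smooth with positive derivatives, and $\phi'=w\eta'$. Also $w(0)=0$. Put $w_1:=w(1)$, so that
\[w_1\le2mq\sqrt{1+C}/C\le3mq,\]
and define $F$ by
\[F(w(\lambda)):=w(\lambda)\eta(\lambda)-\phi(\lambda).\]
Then $F(0)=0$. Differentiating gives $F'(w(\lambda))=\eta(\lambda)$, and therefore $\Phi(w(\lambda))=\phi(\lambda)$. Moreover,
\[\eta^2-a^2-2\omega\phi=C\lambda^2-\frac q2c\lambda^q=\lambda\eta\eta'.\]
Multiplying by $w$ and using $\lambda w\eta'=\lambda\phi'=q\phi$, we obtain (ii).

Next, $\eta_1:=\eta(1)$ satisfies $\eta_1^2\ge C-1/q=1+2C/q$. In particular $\eta$ takes every value in $(|a|,1]$, and (iii) follows from $\eta^2-a^2\le C\lambda^2$. Finally,
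\[\frac{F(w_1)}{w_1}=\eta_1-\frac{m}{w_1}\ge\eta_1-\frac{C}{q\eta_1}\ge\eta_1-\frac{\eta_1^2-1}{2\eta_1}=\frac{\eta_1^2+1}{2\eta_1}\ge1,\]
which proves (i).\qed

\subsection*{Proof of Lemma \ref{lem:kendall}}

Write $\varrho:=d(o,\cdot)$. The function $U:=\cos(\sqrt q\,\varrho)$ is smooth and positive on the ball. The eigenvalues of its Hessian are $-qU$ and $-\sqrt q\sin(\sqrt q\,\varrho)\cot\varrho$. The second is at most $-qU$, since $\tan(\sqrt q\,\varrho)\ge\sqrt q\tan\varrho$. Thus $U''\le-qU$ along unit speed geodesics.

The function $h:=U\cdot(Y/U)^{\bar q}$ of the statement is clearly locally Lipschitz. Fix a point $x_0$, put $c:=Y(x_0)/U(x_0)$, and choose a linear form $L\le Y$ with $L(x_0)=Y(x_0)$. By convexity of $t\mapsto t^{\bar q}$,
\[h\ge\bar q\,c^{\bar q-1}L-(\bar q-1)\,c^{\bar q}\,U,\]
with equality at $x_0$. Along a unit speed geodesic through $x_0$, the second derivative of the right-hand side at $x_0$ is at least
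\[c^{\bar q}\,U(x_0)\big(q(\bar q-1)-\bar q\big)=0.\]
A continuous function of one variable which is touched from below at every point by a smooth function, with non-negative second derivative at that point, is convex. Hence $h$ is convex.\qed

\end{document}
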